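# Estimation in Equilibrium from Noisy Data: Minimax Prediction Rates in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observed behavior is rarely an exact equilibrium, even when it is one on average. Bertsimas, Gupta and Paschalidis used kernel methods to fit a variational inequality to $N$ observations and bounded the resulting prediction error. Their bound has a remainder of order $N^{-1/2}$, requires the fitted function to be strongly monotone, and need not approach the noise level as $N$ grows. We show that no estimator minimizing an average convex loss is Fisher consistent for this problem. We then give a polynomial-time estimator that is consistent and places no monotonicity requirement on the fit. For every Lipschitz kernel, it attains the minimax rate in both $N$ and the noise variance, with no logarithmic loss. The rate is $1/N$ for exact equilibria and $N^{-2\nu/(2\nu+n)}$ for noisy equilibria of a Sobolev function of order $\nu$ in $n$ variables.

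## 1 Introduction

Equilibrium models usually describe average behavior, whereas data record individual realizations. In game theory, an equilibrium specifies mixed strategies, but we see only the actions drawn from them. In transportation science, a Wardrop equilibrium specifies the share of drivers on each route, but we count finitely many drivers. In both cases the observation is feasible and its mean is an equilibrium. The observation itself may be far from one.

Bertsimas, Gupta and Paschalidis [3] introduced the inverse variational inequality (VI) problem. Given feasible sets $\mathcal F_j$ and points $x_j\in\mathcal F_j$, they choose a function $f$ from a kernel space that makes each $x_j$ nearly solve $\mathrm{VI}(f,\mathcal F_j)$. Their main guarantees [3, Theorems 7 and 8] concern a new observation $\tilde x$. If the fitted function is $\gamma$-strongly monotone, its equilibrium $\hat x$ satisfies, in mean-square form,
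$$
\mathbb E\|\hat x-\tilde x\|^2\le \frac{z_N+O(N^{-1/2})}{\gamma},\tag{1}
$$
where $z_N$ is the average equilibrium gap of the data.

This bound charges noise as if it were model error. For example, take $f(x)=x$ on $[-1,1]$ and observations $\pm\sigma$. The best mean squared error is $\sigma^2$, but every observation has gap $\sigma^2+\sigma$. The monotonicity hypothesis is also restrictive, and it fails in one of the experiments of [3].

In this paper we replace (1) by
$$
\mathbb E\|\hat x-\tilde x\|^2\le \sigma^2+(1+4\alpha)\frac{\bar\epsilon(f)}{\gamma}+O\!\left(\frac{d_N}{\alpha N}\right).\tag{2}
$$
Here $\sigma^2$ is the error of the best possible predictor, and $\alpha\le 1/4$ is a tuning parameter. The function $f$ is any $\gamma$-strongly monotone member of a Lipschitz model, and $\bar\epsilon(f)$ is its expected gap at the *conditional mean* of the observation. The effective number of parameters $d_N$ is always $O(1+\sigma\sqrt N)$ and is usually much smaller. As in [3], the observations are feasible and i.i.d., and their distribution is otherwise arbitrary.

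Noise is a recognized obstacle in inverse optimization. Aswani, Shen and Siddiq [1] showed that the estimator of [3] can be inconsistent and that minimizing prediction error directly is NP-hard. Their consistent methods either enumerate the parameter space or first denoise by averaging observations with nearby inputs. Dong, Chen and Zeng [7] obtain an $N^{-1/2}$ rate for parametric models under regularity conditions, using nonconvex updates. Tractable alternatives minimize convex surrogates, such as optimality residuals [13] or suboptimality losses [17], recently extended to games in [9]. Theorem 1 below applies to all of these losses. Consistent convex methods do exist when the unknown part of $f$ does not depend on the decision [4, 12].

Fast rates are known in two other settings. Fatemi et al. [8] prove a tight $d/N$ mismatch rate for noiseless problems with $d$ parameters. In online inverse linear optimization [2], Sakaue et al. [19] use the online Newton step and allow suboptimal observations, and [18] gives sharper regret bounds. We claim no improvement for linear objectives. When applied to a nonlinear objective through a feature map, those results compare with the cost of the observed decisions. For a $\gamma$-strongly convex objective, that cost exceeds the optimum by at least $\gamma\sigma^2/2$ on average.

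Our approach rests on two observations. First, if the unknown function is evaluated at the *predicted* equilibrium, the residual is linear in the observation, so noise creates no bias. Second, feasibility of the observation bounds the variance of this residual in terms of its mean.

We combine these observations with established tools. The first-order version of our update extends the GLM-tron [12]. The second-order version is an online Newton step [10, 5], as in [19]. The passage from a variance bound to a fast rate follows [14]. To remove logarithms we use increasing weights [16] and an exchangeability argument similar to that of [15].

Our contributions are as follows.

1. We show that no average convex loss is Fisher consistent, even in a quadratic model with two parameters (Theorem 1).
2. We give a polynomial-time estimator with a high-probability fast rate for every kernel. The result covers smooth convex objectives that are not strongly convex (Theorem 2).
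3. We prove (2), our main result, and a matching lower bound for every Lipschitz kernel (Theorems 3 and 4). The estimator needs neither $\sigma$ nor the spectrum of the kernel.
4. We prove a slower rate for observations that may be infeasible (Theorem 5).

Section 2 gives background, and Section 3 formulates the problem and the estimator. Section 4 states the guarantees, Section 5 treats infeasible observations, and Section 6 concludes. The theorems are proved in the Appendix.

Throughout, $\mathcal X\subset\mathbb R^n$ is the closed Euclidean ball of radius $R$ about the origin. Feasible sets are nonempty, compact, convex subsets of $\mathcal X$. In a Hilbert space, $gg^*$ is the operator $h\mapsto\langle g,h\rangle g$, and $\|h\|_A^2=\langle h,Ah\rangle$.

## 2 Variational Inequalities and Kernels: Background

### 2.1 Approximate Equilibria

The *gap* of a point $x\in\mathcal F$ is
$$
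\epsilon(f,x,\mathcal F)=\max_{y\in\mathcal F}f(x)^T(x-y).
$$
The point solves $\mathrm{VI}(f,\mathcal F)$ when its gap is zero. We call $f$ *$\gamma$-strongly monotone* if
$$
(f(y)-f(x))^T(y-x)\ge\gamma\|y-x\|^2\qquad\text{for all }x,y\in\mathcal X,
$$
and *$L$-cocoercive* if
$$
\|f(y)-f(x)\|^2\le L\,(f(y)-f(x))^T(y-x)\qquad\text{for all }x,y\in\mathcal X.
$$
A $\gamma$-strongly monotone, $\ell$-Lipschitz function is $(\ell^2/\gamma)$-cocoercive. The gradient of an $L$-smooth convex function on $\mathbb R^n$ is $L$-cocoercive.

Our fitted functions need not be monotone, so their equilibria may be hard to compute. We therefore use the expected VIs of [24]. A finitely supported probability measure $\mu$ on $\mathcal F$ is a *$\tau$-solution* if
$$
\int f(y)^T(y-x)\,d\mu(y)\le\tau\qquad\text{for all }x\in\mathcal F.\tag{3}
$$
A point mass at an equilibrium is a $0$-solution. The following standard construction works for every bounded function.

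**Lemma 1.** *Suppose $\|f\|\le M$ on $\mathcal F$. Starting from $y_1\in\mathcal F$, let $y_{i+1}$ be the projection of $y_i-\kappa f(y_i)$ onto $\mathcal F$, where $\kappa=2R/(M\sqrt m)$. The uniform measure on $y_1,\dots,y_m$ is a $(2MR/\sqrt m)$-solution.*

*Proof.* For $x\in\mathcal F$, sum the inequalities
$$
2\kappa f(y_i)^T(y_i-x)\le\|y_i-x\|^2-\|y_{i+1}-x\|^2+\kappa^2M^2.\qquad\square
$$

We fix a measurable solver that returns a $\tau$-solution $\mu(f,\mathcal F)$.

### 2.2 Kernels and Effective Dimension

Let $\mathcal H$ be a separable Hilbert space of continuous functions $\mathcal X\to\mathbb R^n$. Assume that $\|h(y)\|\le K\|h\|$ for all $h$ and $y$, and let $K$ be the least such constant. Define $\phi(y,u)\in\mathcal H$ by
$$
\langle\phi(y,u),h\rangle=u^Th(y).
$$
In the nonparametric model of [3], $\mathcal H=\mathcal H_k^n$ for a scalar kernel $k$, and $\phi(y,u)=k(y,\cdot)u$. Linear parametric families are also covered.

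For a positive semidefinite operator $T$ of finite rank, put $\mathrm{df}(T)=\operatorname{tr}T(I+T)^{-1}$. Both $\mathrm{df}(T)$ and $\log\det(I+T)$ are increasing and concave in $T$.

For $\mathcal Y\subseteq\mathcal X$, let $\mathcal T_{\mathcal Y}(s)$ consist of the finite sums $\sum_i\phi(y_i,u_i)\phi(y_i,u_i)^*$ with $y_i\in\mathcal Y$ and $\sum_i\|u_i\|^2\le s$. Define
$$
D_{\mathcal Y}(s)=\sup_{T\in\mathcal T_{\mathcal Y}(s)}\mathrm{df}(T),\qquad
\Gamma(s)=\sup_{T\in\mathcal T_{\mathcal X}(s)}\log\det(I+T).
$$
These are worst-case versions of the effective dimension and the information gain; see [6, 11]. Both are nondecreasing and concave in $s$, because a convex combination of operators satisfies the same combination of their budgets. Applying scalar identities to the eigenvalues gives
$$
D_{\mathcal Y}(s)\le\Gamma(s)\le K^2s,\qquad \Gamma(s)\le\int_0^s D_{\mathcal X}(v)\frac{dv}{v}.\tag{4}
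$$

## 3 The Inverse Variational Inequality Problem with Noisy Data

### 3.1 Problem Formulation

We use the sampling model of [3], without its conic representation or Slater condition.

**Assumption A1.** The observations $(x_j,\mathcal F_j)$, $j=1,\dots,N$, are i.i.d. copies of a pair $(\tilde x,\tilde{\mathcal F})$.

**Assumption A2.** $\tilde x\in\tilde{\mathcal F}$ almost surely.

Write
$$
\bar x=\mathbb E[\tilde x\mid\tilde{\mathcal F}],\qquad
\sigma^2=\mathbb E\|\tilde x-\bar x\|^2,\qquad
\bar\epsilon(f)=\mathbb E\,\epsilon(f,\bar x,\tilde{\mathcal F}).
$$
By convexity, $\bar x\in\tilde{\mathcal F}$. Any prediction $\hat x$ computed from the sample and $\tilde{\mathcal F}$ satisfies
$$
\mathbb E\|\hat x-\tilde x\|^2=\sigma^2+\mathbb E\|\hat x-\bar x\|^2.
$$
We call the last term the *excess error*.

The admissible functions are
$$
\mathcal S=\{f_0+h:h\in\mathcal H,\ \|h\|\le B\},
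$$
where $f_0$ is a known continuous prior, possibly zero. Let $M$ bound $\|f(y)\|$ for all $f\in\mathcal S$ and $y\in\mathcal X$. Comparing $f_0+h$ with $f_0-h$ shows that $KB\le M$. The data are *well specified* by $f$ if $\bar\epsilon(f)=0$. Our upper bounds do not assume this.

### 3.2 The Failure of Convex Losses

It is natural to try to repair [3] by replacing the gap with another convex loss. To see why this fails, consider
$$
f_\theta(x)=(\theta_2x_1-\theta_1,\ x_2),\qquad \theta\in\Theta=[\tfrac14,\tfrac12]\times[1,2].
$$
Each $f_\theta$ is the gradient of a strongly convex quadratic on $\mathbb R^2$.

**Theorem 1.** *Let $\ell(\theta;x,\mathcal F)$ be any real-valued loss that is continuous and convex in $\theta\in\Theta$. There is a finitely supported distribution, satisfying A2 and well specified by some $f_{\theta^*}$, for which some minimizer of $\mathbb E\,\ell(\theta;\tilde x,\tilde{\mathcal F})$ predicts with positive excess error.*

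Thus even the population version of such an estimator fails to single out the correct predictions.

### 3.3 Estimation at Predicted Equilibria

Fix $\eta\ge0$. Put $w_j=j/N$ and $W=\sum_jw_j=(N+1)/2$. Start from $h_1=0$ and $a_1=2MR/B^2$. For $j=1,\dots,N$, perform three steps.

1. Set $f_j=f_0+h_j$ and compute $\mu_j=\mu(f_j,\mathcal F_j)$. This step does not use $x_j$.
2. Form
$$
g_j=\int\phi(y,y-x_j)\,d\mu_j(y),\qquad A_j=a_jI+\eta\sum_{i\le j}w_ig_ig_i^*.
$$
3. Update
$$
h_{j+1}=\arg\min_{\|h\|\le B}\|h-h_j-w_jA_j^{-1}g_j\|_{A_j},\qquad
a_{j+1}=a_j+\frac{w_j^2\langle g_j,A_j^{-1}g_j\rangle}{B^2}.
$$

Given a new feasible set $\tilde{\mathcal F}$, let $\tilde y$ be a draw from the mixture $W^{-1}\sum_jw_j\,\mu(f_j,\tilde{\mathcal F})$. Our prediction $\hat x$ is the mean of this mixture.

**Remark 1 (Computational complexity).** Lemma 1 with $m=N^2$ gives $\tau=2MR/N$, which does not affect any rate below. Training then uses $N^3$ Euclidean projections onto feasible sets.

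All iterates lie in the span of $g_1,\dots,g_N$, whose Gram matrix requires polynomially many kernel evaluations. The projection of a point $v$ in Step 3 equals $(A_j+\lambda I)^{-1}A_jv$ for a scalar $\lambda\ge0$. Errors in this step enter Lemma 2 additively, so bisection on $\lambda$ suffices. The estimator therefore uses polynomially many arithmetic operations, evaluations of the kernel and prior, and projections.

## 4 Generalization Guarantees

For $f\in\mathcal S$, define
$$
\mathcal E(f)=\mathbb E\big[f(\tilde y)^T(\tilde y-\tilde x)\big]=\mathbb E\big[f(\tilde y)^T(\tilde y-\bar x)\big].
$$
Here and in (5)–(6), the sample is held fixed. If $f$ is $\gamma$-strongly monotone, the definition of the gap and Jensen's inequality give
$$
\gamma\,\mathbb E\|\hat x-\tilde x\|^2\le\min\big\{\gamma\sigma^2+\bar\epsilon(f),\ \mathbb E\,\epsilon(f,\tilde x,\tilde{\mathcal F})\big\}+\mathcal E(f).\tag{5}
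$$
If instead $f=\nabla\Phi$ with $\Phi$ convex, then
$$
\mathbb E[\Phi(\hat x)-\Phi(\bar x)]\le\mathcal E(f).\tag{6}
$$

**Theorem 2.** *Assume A1–A2. Let $L>0$ and $0<\alpha\le1/4$, and set $V=8R\max\{M,LR\}$ and $\eta=\alpha/V$. For each $L$-cocoercive $f\in\mathcal S$ and each $0<\beta<1$, with probability at least $1-\beta$ over the sample,*
$$
\mathcal E(f)\le\tau+8\alpha(\bar\epsilon(f)+\tau)+\frac{V}{\alpha N}\left[20\inf_{t\ge1}\left\{t+\Gamma\!\left(\frac{\alpha^2NB^2}{M^2t}\right)\right\}+4\log\frac1\beta\right].
$$

**Remark 2 (Comparison with the original guarantee).** For $N\ge16$, take $\alpha=N^{-1/2}$ and $t=1$. Then $\mathcal E(f)=O(N^{-1/2})$ for every kernel, and the second term of the minimum in (5) gives the population counterpart of (1). The first term gives consistency under noise. Monotonicity is required only of the comparison function $f$. Unlike (1), our bounds involve a population gap, so they are not certificates computed from the sample.

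For well-specified data and fixed $\alpha$, Theorem 2 gives a fast rate. It can still lose a logarithm, and it does not improve when the noise is small. We remove both losses under one more assumption.

**Assumption A3.** Every $f\in\mathcal S$ is $(M/R)$-Lipschitz on $\mathcal X$.

We call $k$ a *Lipschitz kernel* if $y\mapsto k(y,\cdot)$ is Lipschitz into $\mathcal H_k$. For such a kernel and a Lipschitz prior, A3 holds after increasing $M$ if necessary.

Let $\mathcal Y\subseteq\mathcal X$ be any set containing $\bar x$ almost surely, and define
$$
d_N=\min\left\{t\ge1:\ D_{\mathcal Y}\!\left(\frac{N\sigma^2B^2}{M^2R^2\,t}\right)\le t\right\}.\tag{7}
$$
By (4), $d_N\le\max\{1,\sigma\sqrt N/R\}$.

**Theorem 3.** *Assume A1–A3. Let $\gamma>0$ and $0<\alpha\le1/4$, and set $\chi=M/(\gamma R)$ and $\eta=\alpha/(8\chi MR)$. For every $\gamma$-strongly monotone $f\in\mathcal S$,*
$$
\mathbb E\|\hat x-\bar x\|^2\le\mathbb E\|\tilde y-\bar x\|^2\le(1+4\alpha)\frac{\bar\epsilon(f)+\tau}{\gamma}+\frac{C\chi^2R^2}{\alpha}\,\frac{d_N}{N}.
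$$
*The expectations include the sample, and one may take $C=8500$.*

The estimator does not use $\sigma$, $\mathcal Y$ or $d_N$. The next theorem shows that knowing them would not improve the rate, even with unlimited computation.

**Theorem 4.** *Let $n\ge2$ and $\mathcal H=\mathcal H_k^n$, and assume A3. Let $\mathcal Y$ be the closed ball of radius $R/2$ about the origin, fix $0\le\sigma\le R$, and define $d_N$ by (7). For every prediction method there is a distribution satisfying A2, well specified by a member of $\mathcal S$, with $\bar x\in\mathcal Y$ and noise variance at most $\sigma^2$, such that*
$$
\mathbb E\|\hat x-\bar x\|^2\ge cR^2\frac{d_N}{N}.
$$
*If $d_N\ge12$, then $c>0$ is a universal constant. Otherwise $c$ is a universal constant times $(B/M)^2\max_{y\in\mathcal Y}k(y,y)$.*

**Remark 3 (Optimality).** Suppose every member of $\mathcal S$ is $\gamma$-strongly monotone. For any Lipschitz kernel, this holds with $f_0(x)=2\gamma x$ and sufficiently small $B$. For $d_N\ge12$, Theorems 3 and 4 then match up to a factor $O(\chi^2)$.

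More generally, suppose the interior of $\mathcal S$ contains a function whose modulus of strong monotonicity exceeds $\gamma$. We can apply Theorem 4 to a small ball around that function. By (7), changing $B$ by a constant factor changes $d_N$ by at most a constant factor. The dependence on $N$ and $\sigma$ is therefore again optimal.

**Remark 4 (Examples).** For well-specified data, the bounds are as follows. Constants depend on the model but not on $N$ or $\sigma$.

| Model | $D_{\mathcal X}(s)$ for large $s$ | Excess error |
|---|---|---|
| Any Lipschitz kernel | $O(s)$ | $O(1/N+\sigma/\sqrt N)$ |
| $d$ parameters | at most $d$ | $O(d/N)$ |
| Gaussian kernel | $O((\log s/\log\log s)^n)$ | $O((\log N/\log\log N)^n/N)$ |
| Sobolev, integer order $\nu>n/2+1$ | $\Theta(s^{n/(2\nu)})$ | $\Theta((1+N\sigma^2)^{n/(2\nu+n)}/N)$, minimax |

The dimension estimates are standard; Appendix A.7 recalls their derivation. In each row, the analysis in [3] gives only (1).

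**Remark 5 (A single fitted function).** Draw an index $J$ with probabilities $w_j/W$. Under A3, the map $y\mapsto f_J(y)^T(y-x)$ is $3M$-Lipschitz for each $x\in\mathcal X$. Hence (3) gives
$$
\mathbb E\,\epsilon(f_J,\bar x,\tilde{\mathcal F})^2\le2\tau^2+18M^2\,\mathbb E\|\tilde y-\bar x\|^2.
$$
For exact equilibria of a strongly monotone function, this is $O(1/N)$. The corresponding bound in [3, Theorem 7], with $p=2$, is $O(N^{-1/2})$.

## 5 Extension: Infeasible Observations

Additive measurement error can move an observation outside its feasible set. Our variance bound then fails, but the residual remains unbiased.

**Theorem 5.** *Assume A1, $\bar x\in\tilde{\mathcal F}$ almost surely, and $\sigma<\infty$. Run the estimator with $\eta=0$ and with every $a_j$ fixed at $a=K^2/\gamma+K\sigma\sqrt N/B$. For every $\gamma$-strongly monotone $f\in\mathcal S$,*
$$
\mathbb E\|\hat x-\bar x\|^2\le\frac{2(\bar\epsilon(f)+\tau)}{\gamma}+\frac{2K^2B^2}{\gamma^2N}+\frac{3KB\sigma}{\gamma\sqrt N}.
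$$

This result needs neither A3 nor bounded noise.

## 6 Conclusion

Evaluating the unknown function at predicted equilibria gives a tractable, consistent method for noisy inverse variational inequalities. For feasible observations and strongly monotone models, it attains the minimax rate in sample size and noise variance for every Lipschitz kernel. We have not determined the optimal dependence on the condition number $\chi$, or whether polynomial-time methods can attain the same rates with infeasible observations.

## Appendix A: Omitted Proofs

### A.1 Proof of Theorem 1

Suppose, to the contrary, that every minimizer predicts correctly for every such distribution. Let
$$
\mathcal F^0=[-1,1]\times\{0\},\qquad \mathcal F^1=\{(v,v):|v|\le1\}.
$$
The equilibria of $f_\theta$ on these sets have first coordinates $\theta_1/\theta_2$ and $\theta_1/(\theta_2+1)$. Together they determine $\theta$.

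Put $\ell_\pm(\theta)=\ell(\theta;(\pm1,0),\mathcal F^0)$. The distribution on the endpoints of $\mathcal F^0$ with mean $(v,0)$ has expected loss
$$
L_v=\tfrac{1+v}{2}\ell_++\tfrac{1-v}{2}\ell_-.
$$
Fix $\theta^*$ and let $v=\theta_1^*/\theta_2^*$. Mix this distribution with an exact equilibrium of $f_{\theta^*}$ on $\mathcal F^1$. By our supposition, $\theta^*$ is the unique minimizer for the mixture. Letting the second weight tend to zero shows that $\theta^*$ minimizes $L_v$.

We now use the supporting-line argument familiar from scoring rules [20]. The affine function $v'\mapsto L_{v'}(\theta^*)$ supports the concave function $v'\mapsto\min_\theta L_{v'}(\theta)$ at $v$. This supporting line is unique for all but countably many $v$, and it determines $\ell_\pm(\theta^*)$. By continuity, there are functions $\psi_\pm$ such that
$$
\ell_\pm(\theta)=\psi_\pm(\theta_1/\theta_2)\qquad\text{on the interior of }\Theta.
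$$
Fixing $\theta_2$ shows that each $\psi_\pm$ is locally convex, and hence differentiable outside a countable set.

Fix a sign, and take an interior point $\theta$ whose ratio $v$ is a point of differentiability. Since $\ell_\pm$ is constant along the ray through $\theta$, a subgradient there has the form $\lambda(1,-v)$. Thus
$$
\psi_\pm(v')-\psi_\pm(v)\ge\lambda\theta_2'(v'-v)
$$
for all $(v',\theta_2')$ near $(v,\theta_2)$. It follows that $\psi_\pm'(v)=\lambda\theta_2'$ for an interval of values $\theta_2'$, so $\lambda=0$.

A dense set of points therefore minimizes $\ell_\pm$, so both functions are constant. Every $\theta$ then minimizes every $L_v$, a contradiction. $\square$

### A.2 Two Auxiliary Lemmas

Assume A1–A2. Fix $f=f_0+h\in\mathcal S$, and put $\Delta=\bar\epsilon(f)+\tau$. Let $\bar x_j=\mathbb E[x_j\mid\mathcal F_j]$, and let $\mathbb E_j$ denote expectation given the first $j-1$ observations. Define
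$$
r_j=\langle h-h_j,g_j\rangle=\int(f(y)-f_j(y))^T(y-x_j)\,d\mu_j(y),\qquad m_j=\mathbb E_jr_j.
$$
Then $|r_j|\le4MR$. Since the $j$th observation is independent of $f_j$, (3) gives
$$
\mathcal E(f)\le\tau+W^{-1}\sum_jw_jm_j.\tag{8}
$$

For $a>0$, define
$$
z_j=\sqrt{\eta w_j/a}\;g_j,\qquad T_j=\sum_{i\le j}z_iz_i^*,\qquad
Q(a)=\frac1a\sum_jw_j^2\langle g_j,(I+T_j)^{-1}g_j\rangle.
$$
Write $l_j=\langle z_j,(I+T_j)^{-1}z_j\rangle$ and $\Lambda_j=\log\det(I+T_j)$, with $\Lambda_0=0$. The matrix determinant lemma gives $\Lambda_j-\Lambda_{j-1}=-\log(1-l_j)\ge l_j$. Hence
$$
\eta Q(a)=\sum_jw_jl_j\le\sum_jw_j(\Lambda_j-\Lambda_{j-1})=\frac1N\sum_{j=0}^{N-1}(\Lambda_N-\Lambda_j).\tag{9}
$$

The first lemma compares the adaptive regularization with any fixed value.

**Lemma 2.** *For every $a\ge a_1$,*
$$
\sum_jw_j(2r_j-\eta r_j^2)\le10aB^2+5Q(a).
$$

*Proof.* Put $q_j=w_j^2\langle g_j,A_j^{-1}g_j\rangle$. Projection is nonexpansive in its own norm, so
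$$
\|h_{j+1}-h\|_{A_j}^2\le\|h_j-h\|_{A_j}^2-2w_jr_j+q_j.\tag{10}
$$
For $j>1$, the bound $\|h_j-h\|\le2B$ gives
$$
\|h_j-h\|_{A_j}^2\le\|h_j-h\|_{A_{j-1}}^2+4q_{j-1}+\eta w_jr_j^2.
$$
For $j=1$, the left side is at most $a_1B^2+\eta w_1r_1^2$. Summing,
$$
\sum_jw_j(2r_j-\eta r_j^2)\le a_1B^2+5\sum_jq_j\le5B^2a_{N+1}.
$$
If $a_{N+1}\le a$, we are done. Otherwise, let $i$ be the last index with $a_i\le a$. Then
$$
q_i\le4R^2K^2/a_1\le a_1B^2\le aB^2,\qquad \sum_{j>i}q_j\le Q(a).
$$
Thus $B^2a_{N+1}\le2aB^2+Q(a)$. $\square$

The second lemma uses feasibility of the observations to control the variance.

**Lemma 3.** *Suppose $f$ is $L$-cocoercive. Put $V=8R\max\{M,LR\}$ and*
$$
c_j=\int(f(y)-f(\bar x_j))^T(y-\bar x_j)\,d\mu_j(y)\ge0.
$$
*Then $\mathbb E_jc_j\le m_j+\Delta$ and $\mathbb E_jr_j^2\le V(m_j+2\Delta)$.*

*Proof.* Write $r_j=r'+r''$, where
$$
r'=\int(f(y)-f(\bar x_j))^T(y-x_j)\,d\mu_j,\qquad
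r''=\int(f(\bar x_j)-f_j(y))^T(y-x_j)\,d\mu_j.
$$
The measure $\mu_j$ depends only on the past and on $\mathcal F_j$. Conditioning on these gives $\mathbb E_jr'=\mathbb E_jc_j$. Cauchy–Schwarz and cocoercivity give $(r')^2\le4R^2Lc_j$.

Let $b_0=\min_{y\in\mathcal F_j}f(\bar x_j)^Ty$, and define
$$
b_1=\int f(\bar x_j)^Ty\,d\mu_j-b_0,\qquad
b_2=\tau-\int f_j(y)^T(y-x_j)\,d\mu_j,\qquad
b_3=\tau+f(\bar x_j)^Tx_j-b_0.
$$
All three are nonnegative, by (3) and because $\mu_j$ is supported on $\mathcal F_j$ and $x_j\in\mathcal F_j$. Moreover,
$$
r''=b_1+b_2-b_3,\qquad \mathbb E_jb_3=\Delta.
$$
Thus $\mathbb E_jr''\ge-\Delta$, which proves the first claim.

We also have $|r''|\le r''+2b_3$ and $|r''|\le4MR$. Therefore
$$
\mathbb E_jr_j^2\le8R^2L\,\mathbb E_jc_j+8MR(\mathbb E_jr''+2\Delta)\le V(m_j+2\Delta).\qquad\square
$$

### A.3 Proof of Theorem 2

Put $s_j=-\eta r_j+\eta^2r_j^2/2$. Since $|\eta r_j|\le1/8$, the inequality $e^s\le1+s+s^2$ for $|s|\le1$ gives $e^{s_j}\le1-\eta r_j+2\eta^2r_j^2$. By Lemma 3,
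$$
\mathbb E_je^{s_j}\le\exp\{-\eta(1-2\alpha)m_j+4\alpha\eta\Delta\}.
$$
Jensen's inequality gives $\mathbb E_je^{w_js_j}\le(\mathbb E_je^{s_j})^{w_j}$. Consequently,
$$
\mathbb E\exp\Big\{\sum_jw_j\big[s_j+\eta(1-2\alpha)m_j-4\alpha\eta\Delta\big]\Big\}\le1.
$$
Apply Markov's inequality and Lemma 2, and use $1-2\alpha\ge1/2$ and $W\ge N/2$. With probability at least $1-\beta$, every $a\ge a_1$ satisfies
$$
\frac1W\sum_jw_jm_j\le8\alpha\Delta+\frac2N\left[10aB^2+5Q(a)+\frac2\eta\log\frac1\beta\right].
$$

Cauchy–Schwarz gives
$$
g_jg_j^*\preceq\int\phi(y,y-x_j)\phi(y,y-x_j)^*\,d\mu_j.
$$
Hence (9) yields $\eta Q(a)\le\Lambda_N\le\Gamma(4R^2\eta N/a)$. For $t\ge1$, take $a=t/(\eta B^2)\ge a_1$. Since $4R^2\eta^2\le\alpha^2/M^2$, substitution into (8) proves the theorem. $\square$

### A.4 Proof of Theorem 3

Comparing $f_0+h$ with $f_0-h$ in A3 gives
$$
\|\phi(y,u)\|\le\frac MB\|u\|,\qquad
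\|\phi(y,u)-\phi(y',u)\|\le\frac{M}{BR}\|u\|\,\|y-y'\|.\tag{11}
$$
Define
$$
Z=\sum_jw_j\int\|y-\bar x_j\|^2\,d\mu_j(y),
$$
so that $\mathbb EZ/W=\mathbb E\|\tilde y-\bar x\|^2$.

The vectors $g_j$ are dependent, but they differ from an i.i.d. sequence by an amount controlled by $Z$. This lets us replace the information gain by the effective dimension.

**Lemma 4.** *If $\eta>0$ and $a\ge4\eta M^2R^2/B^2$, then*
$$
\mathbb EQ(a)\le\frac{11}{\eta}D_{\mathcal Y}\!\left(\frac{\eta N\sigma^2}{a}\right)+\frac{54M^2}{aB^2}\,\mathbb EZ.
$$

*Proof.* The vectors $g_j^\circ=\phi(\bar x_j,\bar x_j-x_j)$ are i.i.d. Define $z_j^\circ,T_j^\circ,l_j^\circ,\Lambda_j^\circ$ from them as in Appendix A.2. By (11) and linearity of $\phi$ in its second argument,
$$
\|\phi(y,y-x_j)-g_j^\circ\|\le(3M/B)\|y-\bar x_j\|.
$$
Thus $U=\sum_j(z_j-z_j^\circ)(z_j-z_j^\circ)^*$ satisfies
$$
\operatorname{tr}U\le\frac{9\eta M^2}{aB^2}Z.\tag{12}
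$$

For every $j$, we have $T_j\preceq2T_j^\circ+2U$ and $T_j^\circ\preceq2T_j+2U$. The tangent inequality for the concave function $\log\det(I+T)$ therefore gives
$$
\Lambda_N\le\Lambda_N^\circ+\mathrm{df}(T_N^\circ)+2\operatorname{tr}U,\qquad
\Lambda_j^\circ\le\Lambda_j+\mathrm{df}(T_j)+2\operatorname{tr}U.
$$
Also,
$$
\mathrm{df}(T_j)\le\mathrm{df}(2T_N^\circ+2U)\le2\,\mathrm{df}(T_N^\circ)+2\operatorname{tr}U.
$$
Substituting these bounds into (9),
$$
\eta Q(a)\le\sum_jw_j(\Lambda_j^\circ-\Lambda_{j-1}^\circ)+3\,\mathrm{df}(T_N^\circ)+6\operatorname{tr}U.\tag{13}
$$

Write $D=D_{\mathcal Y}(\eta N\sigma^2/a)$. Concavity of $D_{\mathcal Y}$ gives
$$
\mathbb E\,\mathrm{df}(T_N^\circ)\le\mathbb E\,D_{\mathcal Y}\Big(\frac\eta a\sum_j\|x_j-\bar x_j\|^2\Big)\le D.
$$
The hypothesis on $a$ implies $\|z_j^\circ\|\le1$. Hence $l_j^\circ\le1/2$ and $\Lambda_j^\circ-\Lambda_{j-1}^\circ\le2l_j^\circ$.

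To bound $\mathbb El_j^\circ$, consider
$$
P_j=\frac{\eta w_j}{2a}\sum_{j/2\le i\le j}g_i^\circ(g_i^\circ)^*\preceq T_j^\circ.
$$
This sum has at least $j/2$ exchangeable terms. Therefore
$$
\mathbb El_j^\circ\le\frac{\eta w_j}{a}\,\mathbb E\langle g_j^\circ,(I+P_j)^{-1}g_j^\circ\rangle
\le\frac4j\,\mathbb E\,\mathrm{df}(P_j)\le\frac{4D}{j}.
$$
Since $w_j=j/N$, the first sum in (13) has expectation at most $8D$. Combining this with (12) proves the lemma. $\square$

We now prove the theorem. The function $f$ is $\gamma$-strongly monotone and $(M/R)$-Lipschitz. Thus $\chi\ge1$, and Lemma 3 applies with $L=\chi M/R$ and $V=8\chi MR=\alpha/\eta$. Taking expectations in Lemma 2 gives
$$
(2-\alpha)\sum_jw_j\mathbb Em_j\le2\alpha W\Delta+10aB^2+5\,\mathbb EQ(a).
$$
The right side is nonnegative, so it also bounds $\sum_jw_j\mathbb Em_j$. Strong monotonicity gives $\gamma Z\le\sum_jw_jc_j$. By the first claim of Lemma 3,
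$$
\gamma\,\mathbb EZ\le(1+2\alpha)W\Delta+10aB^2+5\,\mathbb EQ(a).
$$

Choose $a=34d_N/(\eta B^2)$, which satisfies the hypotheses of Lemmas 2 and 4. Then
$$
\frac{270M^2}{aB^2}\le\alpha\gamma,\qquad D_{\mathcal Y}(\eta N\sigma^2/a)\le d_N,
$$
where the second inequality follows from (7) and $\eta\le1/(MR)$. Lemma 4 now gives
$$
(1-\alpha)\gamma\,\mathbb EZ\le(1+2\alpha)W\Delta+395\,d_N/\eta.
$$
Divide by $(1-\alpha)\gamma W$. For $\alpha\le1/4$,
$$
\frac{1+2\alpha}{1-\alpha}\le1+4\alpha,\qquad
\frac{395}{(1-\alpha)\gamma W\eta}\le\frac{8500\,\chi^2R^2}{\alpha N}.
$$
This proves the bound for $\tilde y$. Jensen's inequality gives the bound for $\hat x$. $\square$

### A.5 Proof of Theorem 4

We use two published results.

- **Restricted invertibility [21].** A nonzero positive semidefinite $b\times b$ matrix $P\preceq I$ has a principal submatrix of order at least $\lfloor\operatorname{tr}P/4\rfloor$ whose eigenvalues are all at least $\operatorname{tr}P/(4b)$.
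- **The Bretagnolle–Huber inequality [22, Lemma 2.6].** The two error probabilities of any test between two laws sum to at least $\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is their Kullback–Leibler divergence.

First suppose $d_N\ge12$, and set $s=N\sigma^2B^2/(M^2R^2d_N)$. By continuity, $D_{\mathcal Y}(s)=d_N$.

*Step 1: Choosing points and directions.* Put $m=\lfloor d_N/12\rfloor\ge d_N/24$. We claim that there are points $y_1,\dots,y_m\in\mathcal Y$ and unit vectors $u_i\perp f_0(y_i)$ such that
$$
\big(\langle\phi(y_i,u_i),\phi(y_j,u_j)\rangle\big)_{i,j\le m}\succeq(m/s)I.\tag{14}
$$

Take $T\in\mathcal T_{\mathcal Y}(s)$ with $\mathrm{df}(T)>2d_N/3$. Identify $\mathcal H$ with $\mathcal H_k\otimes\mathbb R^n$, and average $T$ over signed permutations of the coordinates. By concavity, this does not decrease $\mathrm{df}$. Increase the weights to use the full budget, approximate their proportions by rationals, and repeat points as needed. We obtain
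$$
T'=\frac{s}{nb_0}\sum_{i=1}^{b_0}k(y_i,\cdot)k(y_i,\cdot)^*\otimes I_n,\qquad \mathrm{df}(T')\ge2d_N/3.
$$

At each point, keep $n-1$ orthonormal directions perpendicular to $f_0(y_i)$. The resulting operator $T''\preceq T'$ satisfies
$$
\mathrm{df}(T'')\ge\operatorname{tr}T''(I+T')^{-1}=\frac{n-1}{n}\,\mathrm{df}(T')\ge d_N/3.
$$
Let $G$ be the Gram matrix of the $b=(n-1)b_0$ retained vectors $\phi(y,u)$. The matrix $P=G(G+(b/s)I)^{-1}$ satisfies
$$
P\preceq I,\qquad \operatorname{tr}P\ge d_N/3,\qquad G\succeq(b/s)P.
$$
Restricted invertibility now gives (14), after relabeling.

*Step 2: Prescribing equilibria.* Put $\delta=BR/(8M\sqrt s)$. By (11) and (14), $s\ge B^2/M^2$, so $\delta\le R/8$. Define
$$
y_i'=(1-2\delta/R)y_i,\qquad \mathcal F^i=\{y_i'+vu_i:|v|\le R/2\}\subset\mathcal X.
$$
The segments are distinct by (14). For $\omega\in\{-1,1\}^m$, the points $x_i^\omega=y_i'+\omega_i\delta u_i$ lie in $\mathcal Y\cap\mathcal F^i$ and satisfy $\|x_i^\omega-y_i\|\le2\delta$.

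By (14), the map $h\mapsto(u_i^Th(y_i))_{i\le m}$ has $m$ singular values of size at least $\sqrt{m/s}$. By (11), replacing each $y_i$ by $x_i^\omega$ changes this map by at most $\frac14\sqrt{m/s}$ in operator norm. Since $u_i\perp f_0(y_i)$, A3 also gives
$$
\big\|(u_i^Tf_0(x_i^\omega))_{i\le m}\big\|\le\frac B4\sqrt{m/s}.
$$
There is therefore an $h^\omega$ of norm at most $B/3$ such that
$$
u_i^T(f_0+h^\omega)(x_i^\omega)=0\qquad\text{for all }i.
$$
Thus $x_i^\omega$ solves $\mathrm{VI}(f_0+h^\omega,\mathcal F^i)$ for every $i$.

*Step 3: Adding noise.* Put $p=\sigma^2/R^2$. Give each segment probability $p/m$, and give the remaining probability to the feasible set $\{0\}$. On $\mathcal F^i$, observe the endpoint $y_i'\pm(R/2)u_i$ with probability $\frac12\pm\omega_i\delta/R$. The conditional mean is $x_i^\omega$, and the overall noise variance is at most $\sigma^2$.

Changing one sign changes the law of the sample by divergence
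$$
\frac{Np}{m}\cdot\frac{2\delta}{R}\log\frac{1+2\delta/R}{1-2\delta/R}
\le\frac{11Np\,\delta^2}{mR^2}=\frac{11d_N}{64m}\le5.
$$
Draw $\omega$ uniformly, and estimate $\omega_i$ by the sign of $u_i^T(\hat x(\mathcal F^i)-y_i')$. Each estimate is wrong with probability at least $e^{-5}/4$. A wrong sign implies squared prediction error at least $\delta^2$ on that segment. The average excess error is therefore at least
$$
\frac{e^{-5}}4\,p\,\delta^2=\frac{e^{-5}}{256}\,\frac{R^2d_N}{N}.
$$
Some choice of $\omega$ attains at least this value.

*The case $d_N<12$.* Choose $y_1\in\mathcal Y$ maximizing $k(y,y)$. If the maximum is zero, there is nothing to prove. Otherwise, (14) holds with $m=1$, $s=1/k(y_1,y_1)$ and any unit vector $u_1\perp f_0(y_1)$.

Apply Step 2, give $\mathcal F^1$ probability $1/(2N)$ and $\{0\}$ the rest, and add no noise. With probability at least $1/2$, the segment is absent from the sample. The excess error averaged over the two signs is then at least
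$$
\frac{\delta^2}{4N}=\frac{B^2k(y_1,y_1)}{256M^2}\,\frac{R^2}{N}.
$$
Since $d_N<12$, this completes the proof. $\square$

### A.6 Proof of Theorem 5

Keep the notation $r_j,m_j,\Delta$ and $Z$. With $A_j=aI$, summing (10) gives
$$
2\sum_jw_jr_j\le aB^2+\frac1a\sum_jw_j\|g_j\|^2.
$$
In the definition of $m_j$, conditioning on $\mathcal F_j$ replaces $x_j$ by $\bar x_j\in\mathcal F_j$. Strong monotonicity and (3) then give
$$
\sum_jw_j\mathbb Em_j\ge\gamma\,\mathbb EZ-W\Delta.
$$
The same conditioning gives $\sum_jw_j\mathbb E\|g_j\|^2\le K^2(\mathbb EZ+W\sigma^2)$. Since $K^2/a\le\gamma$,
$$
\gamma\frac{\mathbb EZ}{W}\le2\Delta+\frac{2aB^2}{N}+\frac{K^2\sigma^2}{a}.
$$
Substitute the value of $a$ and apply Jensen's inequality. $\square$

### A.7 The Estimates in Remark 4

Suppose every $k(y,\cdot)$ is within distance $\rho$ of a fixed $m$-dimensional subspace of $\mathcal H_k$. Splitting the trace between the corresponding subspace of $\mathcal H_k^n$ and its complement gives
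$$
D_{\mathcal X}(s)\le nm+s\rho^2.
$$

For the Gaussian kernel $e^{-c\|x-y\|^2}$, keep the terms of degree less than $q$ in the power series of $e^{2cx^Ty}$. This gives $m\le q^n$ and $\rho^2\le(2cR^2)^q/q!$. Take $q$ to be a sufficiently large multiple of $\log s/\log\log s$.

For the Sobolev space of order $\nu$, interpolation at $m$ quasi-uniform points has uniform error $O(m^{1/2-\nu/n})$ on the unit ball of the space [23, Chapter 11]. By duality, the same bound holds for $\rho$. Taking $m\asymp s^{n/(2\nu)}$ gives the upper bound.

Conversely, $m$ disjoint smooth bumps in the ball of radius $R/2$ interpolate any $v\in\mathbb R^m$ with squared norm $O(m^{2\nu/n-1}\|v\|^2)$. The kernel matrix at their centers therefore has least eigenvalue $\Omega(m^{1-2\nu/n})$. Giving each center weight $s/m$, with $m\asymp s^{n/(2\nu)}$, proves the matching lower bound on both this ball and $\mathcal X$. Solving (7) gives the stated rates.
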